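\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib,xspace}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\none}{\mathrm{none}}
\newcommand{\varscan}{\ensuremath{\mathtt{VarScan}}\xspace}
\newcommand{\scan}{\ensuremath{\mathtt{Scan}}\xspace}
\newcommand{\probe}{\ensuremath{\mathtt{Probe}}\xspace}
\newcommand{\audit}{\ensuremath{\mathtt{Audit}}\xspace}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Instance-Wise Sample Complexity of Best-Arm Identification\\ with Heterogeneous Reward Variances}
\author{Claude}
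\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, how many samples are needed to identify the best of $K$ Gaussian arms with confidence $1-\delta$. The result holds for all means, all variances, and all $\delta\le0.1$, whether or not the variances are known. The answer involves a conditional entropy: that of the hardness of an arm given its variance. For equal variances, this is the recently proved gap-entropy conjecture. The companion conjecture, that one algorithm is optimal on all instances up to a two-arm term, is true for equal variances. We show that it is false for unequal ones, where the best competitive ratio is of order $1+\log\log K/\log(1/\delta)$. Our upper bounds come from a new algorithm, \varscan, which attains this ratio without knowing the variances. It also improves the best known variance-dependent bound for bounded rewards.
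\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{best-arm identification (BAI)}, an agent samples $K$ reward distributions in order to find the one with the highest mean. The distributions rarely have equal noise. In a test of several checkout pages, for instance, revenue may be nearly constant on one page and driven by a few large orders on another. A good experiment spends little on the first page and a lot on the second, and it has to learn which is which as it goes.

\citet{lalitha23} designed variance-adaptive versions of sequential halving for this problem. Their guarantees depend on the smallest gap and, for unknown variances, on the largest variance. They left open a matching lower bound and the treatment of non-Gaussian noise. Behind these problems is a more basic question. \emph{How many samples does a given heterogeneous instance require, and how much of this is due to not knowing the variances?}

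We answer it in the fixed-confidence setting. In the fixed-budget setting of \citet{lalitha23}, no algorithm attains the optimal error rate on all instances even when the variances are equal \citep{degenne23,goldberger26}. With a fixed confidence, the equal-variance case is now understood. \citet{chen16} conjectured that the complexity of an instance is governed by the entropy of its gaps, and that a single algorithm attains it up to an additive two-arm term. Both conjectures have been settled \citep{aronow26,yao26}. We show that unequal variances change the answer to the first and overturn the second.

Let arm $i$ have gap $\Delta_i$, variance $\sigma_i^2$, and \emph{hardness} $h_i=1+\sigma_i^2/\Delta_i^2$, and let $H=\sum_i h_i$. Draw an arm with probability $h_i/H$, and let $\Ent$ be the conditional entropy of its dyadic hardness scale given its dyadic variance scale. We make the following contributions.
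\begin{itemize}
\item We prove that the instance-wise sample complexity is of order
\begin{align*}
&\sum_i\frac{\sigma_i^2}{\Delta_i^2}\log\frac1\delta+H(1+\Ent) &&\text{for known variances,}\\
&\sum_i\frac{\log(1/\delta)}{\log(1+\Delta_i^2/\sigma_i^2)}+H(1+\Ent) &&\text{for unknown variances}
\end{align*}
(Theorem~\ref{thm:instance}). The result is non-asymptotic and puts no restriction on the gaps or variances.
\item We give one algorithm that knows nothing about the instance and is within a factor of order $1+\log\log K/\log(1/\delta)$ of this complexity, up to the two-arm term. We prove that this factor cannot be improved, even with known variances (Theorems~\ref{thm:single} and~\ref{thm:price}).
\item The algorithm extends to arbitrary rewards in $[0,1]$. There it replaces the iterated logarithm that \citet{lu21} pay on every arm by an entropy and a single two-arm term (Theorem~\ref{thm:single}).
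\end{itemize}

Section~\ref{sec:setting} defines the problem. Section~\ref{sec:algorithms} describes the algorithm and Section~\ref{sec:analysis} states our results. Section~\ref{sec:examples} works out examples, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusions} lists open questions. The appendices contain complete proofs of the theorems.

\section{Setting}
\label{sec:setting}

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The value of $C$ may change between occurrences. We set $\log_+x=\max\{\log x,0\}$ and $\lambda(x)=\log(e+\log x)$ for $x\ge1$. A \emph{code} is a function $q:\{0,1,\dots\}\to[0,1]$ with $\sum_kq(k)\le1$.

An instance $I$ has $K\ge2$ arms. Arm $i$ yields i.i.d.\ rewards with mean $\mu_i$ and variance $\sigma_i^2$. The best arm is unique, and we call it arm $1$ in the analysis. The gaps are $\Delta_i=\mu_1-\mu_i$ for $i\ne1$ and $\Delta_1=\min_{i\ne1}\Delta_i$. Let $\rho_i=\sigma_i^2/\Delta_i^2$. We consider three models, and define two numbers $\gamma_i$ and $h_i$ in each.
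\begin{center}
\begin{tabular}{lll}
\hline
Model & $\gamma_i$ & $h_i$\\
\hline
Gaussian, known $\sigma_i>0$ & $\rho_i$ & $1+\rho_i$\\
Gaussian, unknown $\sigma_i>0$ & $1/\log(1+1/\rho_i)$ & $1+\rho_i$\\
Rewards in $[0,1]$, unknown $\sigma_i$ & $\rho_i+1/\Delta_i$ & $\rho_i+1/\Delta_i$\\
\hline
\end{tabular}
\end{center}
In all three, $\rho_i\le\gamma_i\le h_i$ and $h_i\ge1$. We put $\Gamma=\sum_i\gamma_i$, $H=\sum_ih_i$, and $D=\max_ih_i$.

An algorithm pulls arms adaptively, stops after $\tau$ pulls, and names an arm. The number of pulls of arm $i$ is $N_i$. The algorithm is \emph{$\delta$-correct} if, on every instance of the model, it stops and names the best arm with probability at least $1-\delta$. Throughout, $\delta\in(0,0.1]$.

The \emph{hardness scale} of arm $i$ is $k_i=\lfloor\log_2h_i\rfloor$. In the Gaussian models, its \emph{variance scale} is $v_i=\lfloor\log_2\sigma_i^2\rfloor$. Let $J$ be a random arm with $\Prob(J=i)=h_i/H$. We denote by $\Ent_0$ the entropy of $k_J$, and by $\Ent$ the conditional entropy of $k_J$ given $v_J$. By Gibbs' inequality,
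\begin{equation}
\label{eq:gibbs}
H\,\Ent_0=\min_q\sum_ih_i\log\frac1{q(k_i)}\,,\qquad
H\,\Ent=\min_{(q_v)}\sum_ih_i\log\frac1{q_{v_i}(k_i)}\,,
\end{equation}
where the minima are over codes. In particular, $\Ent\le\Ent_0$.

For a Gaussian instance $I$, let $[I]$ be the set of instances obtained from $I$ by multiplying each variance by a factor in $[1/2,2]$ and then relabeling the arms. The \emph{instance-wise complexity} of $I$ is
\[
L(I,\delta)=\inf_{\text{$\delta$-correct algorithms}}\ \sup_{I'\in[I]}\E_{I'}[\tau]\,.
\]
The algorithm in this infimum may be tailored to $I$, but must be correct on the whole model. Relabeling is the device of \citet{chen16}. We also perturb the variances, because otherwise arbitrarily small differences between them could serve as labels.

\section{Algorithms}
\label{sec:algorithms}

Elimination algorithms usually compare all arms at a common accuracy, which is halved from stage to stage. With unequal variances, a common accuracy costs very different amounts on different arms. We therefore organize sampling by \emph{cost}. An arm is measured at levels $l=0,1,\dots$, where level $l$ takes about $2^l$ pulls, whatever accuracy this gives.

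Our meta-algorithm \varscan is Algorithm~\ref{alg:main}. It takes a failure rate $\varepsilon\le1/16$, and we write $\Lambda=\log(1/\varepsilon)$. It also takes a partition of the arms into \emph{groups} $\cA_g$, and \emph{schedules} $\pi_*$ and $\pi_g$. A schedule is a positive code with $\pi(t+1)\ge\pi(t)/2$. The groups and schedules affect only the sample complexity, and not correctness. Ties are broken by a fixed rule.

\begin{algorithm}[t]
\caption{\varscan: Meta-algorithm.}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} Failure rate $\varepsilon$, groups $(\cA_g)$, schedules $\pi_*$ and $(\pi_g)$
\State $c\gets$ any arm, \ $Q\gets0$, \ $(u_g,s_g,t_g)\gets(+\infty,\none,0)$ for all $g$
\For{stage $n=0,1,\dots$}
  \State $g\gets\argmax_{g'}u_{g'}$
  \While{$Q+2^{t_g}\le2^n$}
    \State $(u,s_g)\gets\scan(\cA_g\setminus\{c\},s_g,t_g,\pi_g)$
    \State $u_g\gets\min\{u_g,u\}$, \ $Q\gets Q+2^{t_g}$, \ $t_g\gets t_g+1$
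    \State $g\gets\argmax_{g'}u_{g'}$
  \EndWhile
  \State $g\gets\argmax_{g'}t_{g'}$
  \For{$i\in\{c,s_g\}\setminus\{\none\}$}
    \State $A_i^+\gets\audit(i,n,\pi_*)$, \ $A_i^-\gets\audit^-(i,n,\pi_*)$
  \EndFor
  \If{$s_g\ne\none$ and $A_{s_g}^->A_c^+$} $c\gets s_g$, \ $s_g\gets\none$
  \EndIf
  \If{$A_c^->\max_{g'}u_{g'}$} \Return $c$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\varscan keeps an \emph{incumbent} arm $c$. For each group, it keeps an upper estimate $u_g$ of the means of the non-incumbent arms, a \emph{sentinel} arm $s_g$, and an \emph{epoch} counter $t_g$. In each stage, it repeatedly scans the group with the highest estimate, doubling the budget of that group every time (lines 4--8). Then the sentinel of the most scanned group challenges the incumbent in a \emph{duel} (lines 9--12). The algorithm stops when a lower estimate of the incumbent's mean exceeds all $u_g$ (line 13).

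\subsection{Measuring One Arm}
\label{sec:probes}

The noise model enters only through the next lemma. Let $\omega_i(x)$ be $\sigma_i\sqrt x$, $\sigma_i\sqrt{e^x-1}$, and $\sigma_i\sqrt x+x$ in the three models, in the order of Section~\ref{sec:setting}. The \emph{width} of arm $i$ at level $l$ is $w_i(l)=\omega_i(64\Lambda/2^l)$. It is positive and decreases to zero. The algorithm does not need to know it.

\begin{lemma}
\label{lem:probe}
In each model and for each level $l\ge0$, there is a statistic $Y$ of $16\cdot2^l+1$ rewards of arm $i$ such that, with probability at least $1-\varepsilon$,
\begin{equation}
\label{eq:accurate}
\mu_i+w_i(l+6)\le Y\le\mu_i+w_i(l)\,.
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $i$. Let $x=\Lambda/2^l$, and let $\hat\mu$ and $\hat\sigma^2$ be the sample mean and the unbiased sample variance. We need $\omega(x)\le Y-\mu\le\omega(64x)$. In each model, we use at most two events that fail with probability at most $2\varepsilon^2$ each.

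For Gaussian rewards, the first event is $|\hat\mu-\mu|\le\sigma\sqrt x/2$. When $\sigma$ is known, $Y=\hat\mu+2\sigma\sqrt x$ works.

When $\sigma$ is unknown, let $Z=\hat\sigma^2/\sigma^2$. By the Chernoff bounds for the $\chi^2$ distribution, $Z-1-\log Z\le x/4$ except with probability $2\varepsilon^2$. Since $|\log Z|\le Z-\log Z$, this gives $\hat\sigma/\sigma\in[1/\eta,\eta]$ for $\eta=e^{1/2+x/8}$. Take $Y=\hat\mu+2\eta\hat\sigma\sqrt{e^x-1}$. Then
\[
\omega(x)\le Y-\mu\le(2\eta^2+1/2)\,\omega(x)\le6e^{x/4}\omega(x)\le\omega(64x)\,,
\]
where the last step uses $e^{64x}-1\ge63e^x(e^x-1)$.

For bounded rewards, Bernstein's inequality gives $|\hat\mu-\mu|\le\sigma\sqrt x/2+x/12$. Theorem~10 of \citet{maurer09} states that, for $N+1$ i.i.d.\ samples in $[0,1]$, $|\hat\sigma-\sigma|\le\sqrt{2\log(1/\alpha)/N}$ except with probability $2\alpha$. For $\alpha=\varepsilon^2$, this is $|\hat\sigma-\sigma|\le\sqrt x/2$. Then $Y=\hat\mu+2\hat\sigma\sqrt x+3x$ satisfies $\omega(x)\le Y-\mu\le5\omega(x)\le\omega(64x)$.
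\end{proof}

For $\alpha\in(0,1]$, $\probe(i,l,\alpha)$ returns the median of $2m-1$ copies of $Y$ computed from fresh rewards, where $m=1+\lceil2\log(1/\alpha)/\Lambda\rceil$. We call the probe \emph{accurate} if its value satisfies \eqref{eq:accurate}. Given the past, it is inaccurate with probability at most $\binom{2m-1}{m}\varepsilon^m\le\varepsilon(4\varepsilon)^{m-1}\le\varepsilon\alpha$. It uses $O(2^l(1+\log(1/\alpha)/\Lambda))$ pulls.

An audit is a probe with a prescribed budget. Specifically, $\audit(i,t,\pi)$ returns $\probe(i,l,\pi(t))$ for the largest $l\ge0$ such that
\[
2^l\Big(1+\frac1\Lambda\log\frac1{\pi(t)}\Big)\le2^t\,.
\]
If there is no such $l$, it returns $+\infty$ and counts as accurate. An audit uses $O(2^t)$ pulls, has level at most $t$, and is inaccurate with probability at most $\varepsilon\pi(t)$. The lower audit $\audit^-$ is its mirror image, obtained by reflecting the rewards.

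\subsection{Scanning a Group}
\label{sec:scan}

\begin{algorithm}[t]
\caption{\scan: Upper estimate of the highest mean in a set of arms.}
\label{alg:scan}
\begin{algorithmic}[1]
\State \textbf{Input:} Arms $S$, sentinel $s\in S\cup\{\none\}$, epoch $t$, schedule $\pi$
\If{$S=\emptyset$} \Return $(-\infty,\none)$
\EndIf
\State $A\gets\audit(s,t,\pi)$, or $A\gets-\infty$ if $s=\none$
\State $B\gets2^t$, \ draw $R$ uniformly from $[B/2,B]$
\State $(U_i,l_i)\gets(+\infty,0)$ for all $i\in S$, \ $W_l\gets0$ for all $l\ge0$
\Loop
  \State $i\gets\argmax_{j\in S}U_j$, \ $l\gets l_i$
  \If{$A\ge U_i$} \Return $(A,s)$
  \EndIf
  \State $W_l\gets W_l+2^l$ \Comment{Arm $i$ makes a \emph{request}}
  \If{$\sum_{l'}\phi_B(W_{l'})>R$} \Return $(U_i,i)$ \Comment{Arm $i$ is \emph{promoted}}
  \EndIf
  \State $U_i\gets\min\{U_i,\probe(i,l,W_l/B)\}$, \ $l_i\gets l+1$
\EndLoop
\end{algorithmic}
\end{algorithm}

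\scan (Algorithm~\ref{alg:scan}) always probes the arm with the highest upper estimate, at the next level of that arm. It returns the highest remaining estimate $\max\{A,\max_iU_i\}$ and the arm that holds it, which becomes the next sentinel. Its budget is measured by the concave function
\[
\phi_B(W)=\int_0^W\Big(1+\frac1\Lambda\log_+\frac Bz\Big)\,dz\,.
\]
The \emph{price} of a request is the increase in $\sum_l\phi_B(W_l)$ that it causes. A probe uses at most a constant times its price in pulls. So a scan in epoch $t$ uses $O(2^t)$ pulls.

The design rests on two ideas. First, the $j$-th arm to reach level $l$ is probed with failure probability $\varepsilon j2^l/B$. For any one arm, these probabilities sum to at most $\varepsilon$. The total price of level $l$ is about $W_l+(W_l/\Lambda)\log(B/W_l)$, whatever the order of arrival. Hence the scan pays the entropy of the levels without knowing their distribution.

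Second, an error of $\varepsilon$ per epoch is not summable, and a union bound over epochs would charge an iterated logarithm to every arm. We charge it only to the sentinel. While the sentinel cannot be distinguished from the best arm, its audit keeps the returned estimate above $\mu_1$. We show that this protection lapses rarely, except in epochs where an error would need many arms to be mismeasured at once.

\section{Analysis}
\label{sec:analysis}

Section~\ref{sec:general} bounds the sample complexity of \varscan for arbitrary groups. We then use this bound to determine $L(I,\delta)$ (Section~\ref{sec:instance}), to obtain one algorithm for all instances (Section~\ref{sec:single}), and to find the price of adaptivity (Section~\ref{sec:price}).

\subsection{Sample Complexity of \varscan}
\label{sec:general}

\begin{theorem}
\label{thm:general}
Fix one of the three models, groups $(\cA_g)$, and positive codes $p_*$ and $(p_g)$. There is a $\delta$-correct algorithm such that, for every instance and all codes $(q_g)$,
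\[
\E[\tau]\lesssim\Gamma\log\frac1\delta+H+\sum_g\sum_{i\in\cA_g}h_i\log\frac1{q_g(k_i)}+\sum_g\max_{i\in\cA_g}h_i\log\frac1{p_g(k_i)}+\max_ih_i\log\frac1{p_*(k_i)}\,.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}. The algorithm interleaves copies of \varscan whose schedules are derived from $p_*$ and $(p_g)$. The main step is Lemma~\ref{lem:correct}, which bounds the error over all epochs by $O(\varepsilon)$.
\end{proof}

The codes $q_g$ are not inputs, and so they can be chosen optimally for the instance. The codes $p_g$ are prior guesses about the hardness scales. A poor guess is paid for by only one arm per group.

\subsection{Instance-Wise Complexity}
\label{sec:instance}

\begin{theorem}
\label{thm:instance}
In both Gaussian models, for every instance $I$ and every $\delta\le0.1$,
\[
L(I,\delta)\asymp\Gamma\log\frac1\delta+H(1+\Ent)\,.
\]
\end{theorem}
\begin{proof}
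See Appendix~\ref{app:instance}. The upper bound groups the arms by a variance estimate from two pulls. The lower bound extracts from any correct algorithm one code per variance scale, in which arm $i$ has code length $O(1+\E[N_i]/h_i)$.
\end{proof}

The theorem isolates the cost of unknown variances. They turn $\rho_i$ into $1/\log(1+1/\rho_i)$ in the first term and change nothing else. This adds $O(K\log(1/\delta))$ pulls at most, and matters only for arms whose gap is much larger than their standard deviation.

\subsection{One Algorithm for All Instances}
\label{sec:single}

For each variance scale $v$ that occurs in the instance, let $D_v=\max\{h_i:v_i=v\}$.

\begin{theorem}
\label{thm:single}
In each of the three models, there is a $\delta$-correct algorithm such that, on every instance,
\begin{equation}
\label{eq:single1}
\E[\tau]\lesssim\Gamma\log\frac1\delta+H(1+\Ent_0)+D\lambda(D)\,.
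\end{equation}
In the Gaussian models, the same algorithm also satisfies
\begin{equation}
\label{eq:single2}
\E[\tau]\lesssim L(I,\delta)+\sum_vD_v\lambda(D_v)\big(1+\log\lambda(D_v)\big)\,.
\end{equation}
For known variances, the factor $1+\log\lambda(D_v)$ can be omitted.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:single}. We apply Theorem~\ref{thm:general} once with a single group and once with groups given by the variances.
\end{proof}

Bound \eqref{eq:single1} has the same form as the optimal bound for unit variances \citep{yao26}, but holds for arbitrary unknown ones. A term of order $D\log\log D$ is unavoidable already for two arms \citep{farrell64,jamieson14}.

For bounded rewards, \citet{lu21} proved a bound of order $\sum_ih_i(\log(1/\delta)+\lambda(1/\Delta_i))$. Bound \eqref{eq:single1} is never larger in order, as we see from $h_i\le2/\Delta_i^2$ and the code $1/((k+1)(k+2))$ in \eqref{eq:gibbs}. When all arms have the same hardness and gap $\Delta$, and $\delta$ is constant, it is smaller by a factor of order $\min\{K,\lambda(1/\Delta)\}$.

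\subsection{Price of Adaptivity}
\label{sec:price}

Let $P(K,\delta)$ be the infimum of all $P$ for which some $\delta$-correct algorithm satisfies
\[
\E_I[\tau]\le P\cdot\big(L(I,\delta)+D\lambda(D)\big)
\]
on all $K$-armed instances $I$. For unit variances, the second conjecture of \citet{chen16}, now a theorem, says that this ratio is bounded by a constant.

\begin{theorem}
\label{thm:price}
In both Gaussian models, for all $K\ge2$ and $\delta\le0.1$,
\[
P(K,\delta)\asymp1+\frac{\lambda(K)}{\log(1/\delta)}\,.
\]
The algorithm of Theorem~\ref{thm:single} attains this order.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:price}. In the lower bound, all arms have different variance scales and independent random hardnesses. An algorithm tailored to the instance reads the hardness of an arm from its variance. An algorithm for all instances cannot.
\end{proof}

The hard instances have $D\lesssim\sqrt H$. Therefore, the lower bound remains true if the allowance $D\lambda(D)$ is enlarged to $D^2$.

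\section{Examples}
\label{sec:examples}

Our results are theoretical, and we illustrate them by calculation. All examples are Gaussian.

\paragraph{Equal gaps.} Let all gaps be $1$, and let $2^{m-k}$ arms have variance $2^k$ for $k=1,\dots,m$. Then $H\asymp m2^m$, $\Ent=0$, and $\Ent_0=\log m-O(1)$. The complexity is of order $H\log(1/\delta)$. The additive term in \eqref{eq:single2} is $O(H)$, so our algorithm attains this order without knowing the instance.

\paragraph{Equal variances.} Let all variances be $1$, and let $2^{m-k}$ suboptimal arms have gap $2^{-k/2}$. Apart from one extra arm, the hardnesses are those of the first example. Yet the complexity is now of order $H(\log(1/\delta)+\log m)$. So the signal-to-noise ratios alone do not determine the complexity.

\paragraph{Equal hardnesses.} Let $\Delta_i=2^{-i}$ for $i\ge2$, and $\sigma_i=\Delta_i$ for all $i$. The hardness is spread evenly over $K-1$ gap scales, so the entropy of the gaps is about $\log K$. Yet \eqref{eq:single1} gives $O(K\log(1/\delta))$. So the gap entropy does not determine the complexity either.

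\paragraph{Clear gaps.} Let $\Delta_i/\sigma_i=z\ge2$ for all arms. The complexity is of order $K(1+\log(1/\delta)/z^2)$ for known variances, and $K(1+\log(1/\delta)/\log z)$ for unknown ones.

\section{Related Work}
\label{sec:related}

The closest works are \citet{aronow26} and \citet{yao26}, who settled the conjectures of \citet{chen16} for unit-variance Gaussian arms, following partial results of \citet{chen17}. The equal-variance cases of Theorems~\ref{thm:instance} and~\ref{thm:single} are theirs. Our lower bound applies an argument of this kind within each variance scale. It compares with an instance that has a tie for the best arm, as in \citet{farrell64} and the gap-entropy literature, and we claim no novelty for it when there is one scale. What is new is the conditional entropy, an algorithm for arbitrary unknown variances, and Theorem~\ref{thm:price}.

\varscan borrows three ideas. Distributing the failure probability over scales in proportion to their cost is due to \citet{chen16} and \citet{chen17}. The observation that optimism needs a valid upper bound only for the best arm underlies lil'UCB \citep{jamieson14}. Interleaving copies of an algorithm to bound its expected stopping time is from \citet{chen15}.

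For heterogeneous variances and a fixed confidence, \citet{lu21} obtained bounds that are tight up to iterated logarithms. \citet{jourdan23} treated Gaussian arms with unknown variances as $\delta\to0$. The quantity $\log(1+\Delta^2/\sigma^2)$ appears there, while entropy terms vanish in that limit. \citet{zhou22} found an entropy of the variances in the worst-case complexity of approximate top-$m$ identification. It is a different quantity, and does not involve the gaps.

For a fixed budget, variance-adaptive algorithms were given by \citet{gabillon11}, \citet{faella20}, and \citet{lalitha23}. \citet{balagopalan26} improved these guarantees through a general reduction from fixed confidence, which loses logarithmic factors. Some loss is unavoidable in that setting \citep{carpentier16}.

\section{Conclusions}
\label{sec:conclusions}

We determined the instance-wise sample complexity of Gaussian BAI with heterogeneous variances, known or unknown. We also determined how closely one algorithm can approach it on all instances. The variances play two roles. They set the cost of measuring an arm, and they carry information about how hard the arm is. The second role produces the conditional entropy, and is also the reason why no algorithm is optimal everywhere.

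Several questions remain. First, we did not optimize constants, and we make no claim about the practical performance of \varscan. Second, we do not know the best additive term in \eqref{eq:single2}. Third, for bounded rewards we prove only an upper bound, since other features of a distribution may reveal its hardness as well. Finally, stopping our algorithm after $n$ pulls gives a fixed-budget mistake probability of at most $\delta+\E[\tau]/n$, but our results do not determine the optimal fixed-budget error exponent.

\appendix

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

We first prove two lemmas about a single scan. Then we bound the error probability and the stopping time of \varscan, and finally we interleave its copies.

The function $\phi_B$ is increasing and concave, with $\phi_B(0)=0$. Its definition and $\Lambda\ge\log16$ give
\begin{gather}
W\le\phi_B(W)\le W+\frac W\Lambda\Big(1+\log_+\frac BW\Big)\,,\label{eq:phi1}\\
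\phi_B(zW)\le z\Big(1+\log\frac1z\Big)\phi_B(W)\ \text{ for }z\in(0,1]\,,\qquad\phi_{2B}(W)\le\tfrac54\phi_B(W)\,.\label{eq:phi2}
\end{gather}
For a set of arms $G$ and non-negative integers $b=(b_i)_{i\in G}$, define
\[
f_B(G,b)=\sum_{k\ge0}\phi_B\big(2^k\,|\{i\in G:b_i=k\}|\big)\,.
\]

\subsection{A Single Scan}

Both lemmas in this section hold conditionally on everything up to and including the audit in line 3 of \scan.

\begin{lemma}
\label{lem:promotion}
Suppose that $\mu_i+w_i(b_i)<\theta$ for all $i\in G$. Then a scan with budget $B$ promotes an arm of $G$ with a value of at least $\theta$ with probability $O(f_B(G,b)/B)$.
\end{lemma}
\begin{proof}
Consider the extended scan in which $R$ is replaced by $B$. It is independent of $R$. Its requests occupy consecutive intervals of the real line, whose lengths are their prices. The actual scan is an initial segment of the extended one. If it ends with a promotion, it does so at the request whose interval contains $R$. Call a request \emph{bad} if it is made by an arm $i\in G$ with $U_i\ge\theta$. The probability in question is at most $2/B$ times the expected total price of the bad requests.

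Fix $k$, and let $n_k$ be the number of arms of $G$ with $b_i=k$. Such an arm makes a bad request at a level $l>k$ only if its probes at levels $k,\dots,l-1$ are all inaccurate. This has probability at most $4^{-(l-k)}$. So the number $M_{k,l}$ of bad requests by these arms at level $l$ satisfies $\E[2^lM_{k,l}]\le2^{-|l-k|}2^kn_k$ for all $l\ge0$. By concavity, any $M$ requests at level $l$ have total price at most $\phi_B(2^lM)$. By Jensen's inequality and \eqref{eq:phi2}, the expected price of all bad requests is at most
\[
\sum_k\sum_l\phi_B\big(2^{-|l-k|}2^kn_k\big)\lesssim\sum_k\phi_B(2^kn_k)=f_B(G,b)\,.\qedhere
\]
\end{proof}

Let $g_1$ be the group of arm $1$. For $i\in\cA_{g_1}$, let
\[
\kappa_i=\min\{l\ge0:\mu_i+w_i(l+6)<\mu_1\}\,,
\]
so that $\kappa_1=\infty$. An accurate probe of arm $i$ below level $\kappa_i$ has a value of at least $\mu_1$. Call arm $i$ \emph{easy} in epoch $t$ if $\kappa_i\le t$, and \emph{hard} otherwise. Let $G_t$ be the set of easy arms, $r_t$ be the number of hard arms other than arm $1$, and
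\[
y_t=2^{-t}f_{2^t}(G_t,\kappa)\,.
\]

\begin{lemma}
\label{lem:clear}
Consider a scan of group $g_1$ in epoch $t$ with $1\in S$. The probability that it ends with $U_i<\mu_1$ for all $i\in S$ is at most $\varepsilon\exp(1-r_t/2-y_t/4)$.
\end{lemma}
\begin{proof}
Let $B=2^t$, and let $\xi_i$ indicate that some probe of arm $i$ in line 11 is inaccurate. We first show that
\begin{equation}
\label{eq:product}
\E\Big[\prod_{i\in T}\xi_i\Big]\le\varepsilon^{|T|}\qquad\text{for all }T\subseteq S\,.
\end{equation}
Call $\varepsilon W_l/B$ the allowance of a probe. An arm is probed at most once per level, and $\sum_lW_l\le B$ whenever a probe is made. So the allowances of one arm sum to at most $\varepsilon$. Let $Z_i$ be $\varepsilon$, minus the allowances used by arm $i$ so far, plus the number of its inaccurate probes so far. Then $Z_i\ge0$. Each probe changes only one $Z_i$, by an amount with non-positive conditional mean. Hence $\prod_{i\in T}Z_i$ is a supermartingale. It starts at $\varepsilon^{|T|}$, and $Z_i\ge\xi_i$ at the end. This proves \eqref{eq:product}.

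For each $k$, number the easy arms with $\kappa_i=k$ by $j=1,2,\dots$, and give the $j$-th the weight
\[
z_i=\frac{\phi_B(j2^k)-\phi_B((j-1)2^k)}{2B}\,.
\]
Then $z_i\le\phi_B(B)/(2B)\le1$ and $\sum_{i\in G_t}z_i=y_t/2$.

Suppose that all $U_i<\mu_1$. Then every arm $i\in S$ with $\xi_i=0$ has been probed at level $\kappa_i$. No probe has a level above $t$, so $\xi_i=1$ for all hard arms in $S$. Moreover, prices within a level are non-increasing, and the probes that were made have total price at most $B$. Therefore, $\sum_{i\in G_t\cap S}z_i(1-\xi_i)\le1/2$. So the indicator of our event is at most
\[
e^{1/2}\prod_{i\in S\setminus G_t}\xi_i\prod_{i\in S\cap G_t}\big(e^{-z_i}+(1-e^{-z_i})\xi_i\big)\,.
\]
This is a multilinear polynomial in the $\xi_i$ with non-negative coefficients. By \eqref{eq:product}, its expectation is at most its value at $\xi_i=\varepsilon$. Arm $1$ then contributes a factor of $\varepsilon$, and every other hard arm at most $e^{-1/2}$. An easy arm contributes $1-(1-\varepsilon)(1-e^{-z_i})\le e^{-z_i/2}$. At most one arm of the group is missing from $S$, which costs another factor of at most $e^{1/2}$.
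\end{proof}

\subsection{Error Probability}

We say that a scan of group $g_1$ \emph{misses} if $1\in S$ and it returns a value below $\mu_1$. The audits in duels and in scans of $g_1$ are called \emph{critical}. Let $\mathcal E$ be the event that all critical audits are accurate and no scan misses.

As long as the critical audits are accurate, the mean of the incumbent strictly increases at each change. So each arm wins at most one duel, and arm $1$ is never replaced.

\begin{lemma}
\label{lem:correct}
We have $\Prob(\mathcal E)\ge1-O(\varepsilon)$. On $\mathcal E$, \varscan can only return arm $1$.
\end{lemma}
\begin{proof}
Suppose that $\mathcal E$ holds and $c\ne1$. Then arm $1$ has taken part in all scans of its group, and so $u_{g_1}\ge\mu_1>\mu_c\ge A_c^-$. Hence the algorithm does not stop. This proves the second claim.

Some critical audit is inaccurate with probability at most $5\varepsilon$. Call epoch $t$ \emph{open} if the scan of $g_1$ in epoch $t$ takes place with $1\in S$, no earlier scan has missed, all critical audits up to and including its own are accurate, and $A<\mu_1$. If all critical audits are accurate, the first miss occurs in an open epoch. By Lemma~\ref{lem:clear}, it suffices to show that
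\begin{equation}
\label{eq:open}
\sum_t\Prob(t\text{ is open})\,e^{-r_t/2-y_t/4}\lesssim1\,.
\end{equation}

Fix $r\ge0$. The epochs with $r_t=r$ form an interval on which $G_t$ is constant. On this interval, $y_{t+1}\le\frac58y_t$ by \eqref{eq:phi2}. So its epochs with $y_t>1$ contribute $O(e^{-r/2})$ to \eqref{eq:open}. Its other epochs form an interval $T$ with $\sum_{t\in T}y_t\le3$. We bound the expected number of open epochs in $T$.

Let $t<t'$ be consecutive open epochs in $T$. Arm $1$ is not the incumbent at any time before scan $t'$. So all earlier scans of $g_1$ return values of at least $\mu_1$. Scan $t$ has $A<\mu_1$, and thus ends with a promotion. Let $t''\in[t,t')$ be the last epoch before $t'$ that ends with a promotion, and let $a$ be the promoted arm. The scans strictly between $t''$ and $t'$ return the sentinel that they receive. So $a$ is the sentinel of scan $t'$, unless it wins a duel between scans $t'-1$ and $t'$. A hard sentinel with an accurate audit has $A\ge\mu_1$, because the level of the audit is at most $t'$. Since $t'$ is open, one of the following holds.
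\begin{itemize}
\item Arm $a$ is easy, and it is promoted in epoch $t''$ with a value of at least $\mu_1$.
\item Arm $a$ is one of the $r$ hard arms other than arm $1$, and it wins a duel between scans $t'-1$ and $t'$.
\end{itemize}
The second case occurs for at most $r$ pairs $(t,t')$. In the first case, different pairs give different epochs $t''\in T$. We apply Lemma~\ref{lem:promotion} with $\theta=\mu_1$ and $b_i=\kappa_i+6$, and use $\phi_B(64W)\le64\phi_B(W)$. It shows that such a promotion has probability $O(y_{t''})$. So the expected number of open epochs in $T$ is at most $1+r+O(\sum_{t\in T}y_t)=r+O(1)$. Now \eqref{eq:open} follows from $\sum_r(r+1)e^{-r/2}<\infty$.
\end{proof}

\subsection{Stopping Time}

Let $\theta=\mu_1-\Delta_1/2$, $b_i=\min\{l\ge0:w_i(l)<\Delta_i/2\}$, and $m_i=2^{b_i}$. Then $\mu_i+w_i(b_i)<\theta$ for all $i\ne1$, and $\mu_1-w_1(b_1)>\theta$. Solving for $b_i$ in each model, and using $\log(1+x/4)\ge\frac14\log(1+x)$ in the second, we get
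\begin{equation}
\label{eq:cost}
m_i\lesssim1+\Lambda\gamma_i\lesssim\Lambda h_i\,.
\end{equation}
For a code $\pi$, let
\[
a_i(\pi)=m_i\Big(1+\frac1\Lambda\log\frac1{\pi(b_i)}\Big)\,.
\]
If $\pi$ is a schedule and $2^t\ge2a_i(\pi)$, then $\audit(i,t,\pi)$ has level at least $b_i$. To see this, let $d=t-b_i\ge1$. Then $\pi(t)\ge2^{-d}\pi(b_i)$, and so $m_i(1+\log(1/\pi(t))/\Lambda)\le a_i(\pi)+m_id/4\le2^t$.

\begin{lemma}
\label{lem:time}
For arbitrary codes $(\nu_g)$, let
\[
F_g=\sum_{i\in\cA_g}a_i(\nu_g)+\max_{i\in\cA_g}a_i(\pi_g)\,,\qquad F=\sum_gF_g+\max_ia_i(\pi_*)\,.
\]
If $\varepsilon$ is below a universal constant, then \varscan stops within $O(F)$ pulls with probability at least $3/4$.
\end{lemma}
\begin{proof}
Call a scan \emph{slow} if it returns a value of at least $\theta$ together with an arm other than $1$. We first bound the probability of this event. By \eqref{eq:phi1} and $\log_+x\le\sqrt x$, for any $\nu\in(0,1]$,
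\[
\phi_B(W)\le2W+\frac W\Lambda\log\frac1\nu+\sqrt{WB\nu}\,.
\]
We sum this over $k$ with $\nu=\nu_g(k)$ and use the Cauchy--Schwarz inequality. For $B\ge F_g$, this gives $f_B(\cA_g\setminus\{1\},b)\le2F_g+\sqrt{BF_g}\le3\sqrt{BF_g}$. For $2^t\ge2F_g$, an accurate audit of a sentinel $s\ne1$ is below $\theta$. By Lemma~\ref{lem:promotion}, the scan of group $g$ in such an epoch is slow with conditional probability at most
\begin{equation}
\label{eq:slow}
C\sqrt{F_g/2^t}+\varepsilon\pi_g(t)\,.
\end{equation}

We call $2^t$ the \emph{charge} of a scan in epoch $t$. The scan that fails the test in line 5 of \varscan is called \emph{pending}. For $g\ne g_1$, let $X_g$ be the sum of $2^t$ over all $t\ge0$ such that the scans of $g$ in epochs $0,\dots,t-1$ take place and are slow. Then $X_g$ bounds the total charge of the scans of $g$ that are selected while $u_g\ge\theta$, including a pending one. The bound \eqref{eq:slow} is at most $1/4$ once $2^t\ge CF_g$. Hence $\E[X_g]\lesssim F_g$.

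Let $n$ be the least integer with $2^n\ge MF$, where $M\ge8$ is a large universal constant. By Lemma~\ref{lem:correct}, Markov's inequality, and \eqref{eq:slow}, the following three events hold together with probability at least $1-O(\varepsilon)-O(M^{-1/2})\ge3/4$:
\[
\mathcal E\,,\qquad X:=\sum_{g\ne g_1}X_g\le2^{n-2}\,,\qquad\text{no scan of $g_1$ in an epoch $t\ge n-2$ is slow.}
\]
We show that the algorithm then stops by stage $n+2$. This suffices, because these stages use $O(2^n)$ pulls in total.

We claim that arm $1$ is the incumbent at the end of stage $n$. This is clear if it is the incumbent at the start of the stage. Otherwise, it has never been the incumbent, and $u_{g_1}\ge\mu_1$ until the duel of stage $n$. So other groups are selected only when $u_g\ge\theta$. At that duel, the completed scans and the pending one have total charge above $2^n$. Hence $X+2^{t_{g_1}+1}>2^n$, which gives $t_{g_1}\ge n-1$. Every other group has $2^{t_g}-1\le X$, and thus $t_g<n-1$. So line 9 selects $g_1$. Its last scan was in an epoch $t\ge n-2$, returned at least $\mu_1$, and was not slow. Therefore, its sentinel is arm $1$. Since $2^n\ge2\max_ia_i(\pi_*)$, we have $A_1^->\theta>A_c^+$, and arm $1$ wins the duel.

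At the end of stage $n$, we have $t_{g_1}\le n$. So the scan of $g_1$ in epoch $n$, if it takes place, excludes arm $1$. It is not slow, and thus returns a value below $\theta$. Hence all scans selected while $\max_gu_g\ge\theta$, including a pending one, have total charge at most $X+2^{n+1}\le2^{n+2}$. The estimates $u_g$ never increase. So the while loop of stage $n+2$ can end only when $\max_gu_g<\theta$. In that stage $A_1^->\theta$, and the algorithm stops.
\end{proof}

\subsection{Completing the Proof}

We convert a non-zero code $p$ on hardness scales into a schedule,
\[
\tilde p(t)=\frac13\sum_kp(k)\,2^{-|t-k-\lfloor\log_2\Lambda\rfloor|}\,.
\]
Let $z=m_i/(\Lambda h_i)$. Then $z\lesssim1$ by \eqref{eq:cost}, and $|b_i-k_i-\lfloor\log_2\Lambda\rfloor|\le|\log_2z|+2$. Therefore,
\begin{equation}
\label{eq:lift}
a_i(\tilde p)\le m_i+h_iz\Big(\log\frac1{p(k_i)}+|\log z|+C\Big)\lesssim\Lambda\gamma_i+h_i+h_i\log\frac1{p(k_i)}\,.
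\end{equation}

For $j=1,2,\dots$, let copy $j$ be \varscan with $\varepsilon_j=2^{-j}\delta/C_0$ and schedules $\tilde p_*$ and $\tilde p_g$, where $C_0$ is a large universal constant. Copy $j$ makes one pull in every round that is congruent to $2^{j-1}$ modulo $2^j$. The copies use separate rewards and randomness, and we output the first answer. By Lemma~\ref{lem:correct}, it is wrong with probability at most $\sum_jO(\varepsilon_j)\le\delta$.

Let $\bar F$ be the right-hand side in Theorem~\ref{thm:general}. We have $\log(1/\varepsilon_j)\lesssim j\log(1/\delta)$. By Lemma~\ref{lem:time} with $\nu_g=\tilde q_g$ and by \eqref{eq:lift}, copy $j$ stops within $O(j\bar F)$ of its own pulls with probability at least $3/4$. The copies are independent, and so
\[
\E[\tau]\lesssim\sum_{j\ge1}4^{-(j-1)}\,2^j\,j\bar F\lesssim\bar F\,.
\]
Taking positive codes $q_g$ shows that $\tau$ is almost surely finite on every instance. Hence the algorithm is $\delta$-correct. \qed

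\section{Proof of Theorem~\ref{thm:instance}}
\label{app:instance}

\subsection{Upper Bound}
\label{app:labels}

We give each arm an integer label $\hat v_i$ and let $\cA_g=\{i:\hat v_i=g\}$. For known variances, the label is the variance scale. For unknown variances, we observe two rewards $Y$ and $Y'$ of the arm and set $\hat v_i=\lfloor\log_2((Y-Y')^2/2)\rfloor$. This takes $2K\le2H$ pulls. Since $(Y-Y')^2/(2\sigma_i^2)$ is $\chi_1^2$-distributed,
\begin{equation}
\label{eq:labels}
\Prob(|\hat v_i-v_i|\ge x)\lesssim2^{-x/2}\qquad\text{for all }x\ge0\,.
\end{equation}
We apply Theorem~\ref{thm:general} conditionally on the labels. The algorithm is $\delta$-correct whatever they are.

Let $p(k\mid v)$ be the conditional law of $k_J$ given $v_J=v$ in instance $I$. Define the positive codes
\begin{equation}
\label{eq:smooth}
q_g(k)=\frac19\sum_v\sum_{k'}2^{-|g-v|}\,2^{-|k-k'|}\,p(k'\mid v)\,,
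\end{equation}
where $v$ ranges over the variance scales of $I$. The algorithm tailored to $I$ uses $p_g=q_g$ and $p_*(k)=\frac132^{-|k-k_{\max}|}$, where $k_{\max}=\max_ik_i$.

Take any $I'\in[I]$, and index its arms by their counterparts in $I$. Its parameters satisfy $\gamma_i'\asymp\gamma_i$, $h_i'\asymp h_i$, $|k_i'-k_i|\le1$, and $|v_i'-v_i|\le1$. We keep only the term $(v_i,k_i)$ in \eqref{eq:smooth} and get
\begin{equation}
\label{eq:noisy}
\E\Big[\sum_ih_i'\log\frac1{q_{\hat v_i}(k_i')}\Big]\lesssim\sum_ih_i\Big(\log\frac1{p(k_i\mid v_i)}+1+\E|\hat v_i-v_i'|\Big)\lesssim H(1+\Ent)\,.
\end{equation}
This bounds the third term in Theorem~\ref{thm:general}, and also the fourth because $p_g=q_g$. The fifth term is $O(\max_ih_i(1+k_{\max}-k_i))=O(D)$. Hence $\E_{I'}[\tau]\lesssim\Gamma\log(1/\delta)+H(1+\Ent)$.

\subsection{Lower Bound}

We use the standard change-of-measure inequality \citep[Lemma~1]{kaufmann16}. Let $I$ and $I'$ be Gaussian bandits with arm distributions $I_i$ and $I_i'$, and let $E\subseteq\{\tau<\infty\}$ be an event determined at time $\tau$. Then
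\begin{equation}
\label{eq:kl}
d(I,I'):=\sum_i\E_I[N_i]\,\KL(I_i,I_i')\ge\mathrm{kl}\big(\Prob_I(E),\Prob_{I'}(E)\big)\,,
\end{equation}
where $\mathrm{kl}$ is the binary relative entropy. The algorithm need not stop under $I'$, as we see by truncating it after $T$ pulls and letting $T\to\infty$.

Fix a $\delta$-correct algorithm. We may assume that $\bar L=\sup_{I'\in[I]}\E_{I'}[\tau]$ is finite.

\paragraph{The terms without entropy.} Move the mean of arm $i$ by slightly more than $\Delta_i$, upward if $i\ne1$ and downward if $i=1$. Then arm $1$ is no longer the best. In the case $i=1$, break any tie by an arbitrarily small perturbation of another arm. For unknown variances, also change the variance of arm $i$ to $\sigma_i^2+\Delta_i^2$. In the limit, the divergence of arm $i$ is $1/(2\gamma_i)$ in both models. So \eqref{eq:kl} gives $\E_I[N_i]\ge2\gamma_i\,\mathrm{kl}(1-\delta,\delta)\gtrsim\gamma_i\log(1/\delta)$.

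For $i\ne1$, the event that $N_i=0$ and arm $1$ is named has the same probability in both instances. Hence $\Prob_I(N_i=0)\le2\delta$. Since $H\le K+\Gamma$, we conclude that
\begin{equation}
\label{eq:basic}
\E_I[\tau]\gtrsim\Gamma\log(1/\delta)+H\,.
\end{equation}

\paragraph{The entropy term.} The next lemma says that an arm can be dismissed cheaply at only a few scales.

\begin{lemma}
\label{lem:count}
Fix the variances, an algorithm that is $\delta$-correct for these variances, an arm $j$, and $x\ge1$. Let $I^\circ$ be any Gaussian bandit with these variances, possibly with a tie for the best arm. Let $I^1,\dots,I^m$ be instances with these variances in which arm $j$ is suboptimal and has pairwise distinct hardness scales, all at least $1$. If each $I^a$ satisfies $\E_{I^a}[N_j]\le x\,h_j(I^a)$ and $d(I^a,I^\circ)\le2x$, then $m\le e^{Cx}$.
\end{lemma}
\begin{proof}
Fix $a$, and let $\rho$, $h$, and $k$ be the parameters of arm $j$ in $I^a$. Since $k\ge1$, we have $h\le2\rho$.

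Consider the event that the algorithm stops with $N_j<\rho/400$ and names the best arm of $I^a$. It depends on arm $j$ only through its first $\lfloor\rho/400\rfloor$ rewards. If we raise the mean of arm $j$ by twice its gap, the event has probability at most $\delta$. By Pinsker's inequality, this change moves the law of those rewards by at most $1/20$ in total variation. So under $I^a$, the algorithm stops with $N_j\ge\rho/400$ with probability at least $1-2\delta-1/20\ge3/4$. By Markov's inequality, $N_j>4xh$ has probability at most $1/4$. Therefore,
\[
E_a=\{\tau<\infty,\ 2^k/800\le N_j\le8x2^k\}
\]
satisfies $\Prob_{I^a}(E_a)\ge1/2$.

By \eqref{eq:kl} and $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, we get $\Prob_{I^\circ}(E_a)\ge e^{-4x}/4$. The scales are distinct, so at most $1+\log_2(6400x)$ of the events $E_a$ occur together. Hence $m\le4e^{4x}(1+\log_2(6400x))\le e^{Cx}$.
\end{proof}

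Let $\bar I$ be $I$ with each variance rounded down to $2^{v_i}$, and mark its parameters by a bar. Then $h_i/2\le\bar h_i\le h_i$ and $k_i\in\{\bar k_i,\bar k_i+1\}$. We modify the algorithm so that it first applies a uniformly random permutation to the arms within each variance scale. It stays $\delta$-correct for the variances of $\bar I$. All relabelings of $\bar I$ are in $[I]$, and so $\E_{\bar I}[\tau]\le\bar L$. Moreover, exchanging the means of two arms in the same variance scale now exchanges their expected numbers of pulls. Let $x_i=\E_{\bar I}[N_i]/\bar h_i$.

Fix a variance scale $v$ and $x\ge1$. Let $i_1,\dots,i_m$ be suboptimal arms of this variance scale with $x_{i_a}\le x$ and distinct hardness scales $\bar k_{i_a}\ge1$. We claim that $m\le e^{Cx}$. Let $j$ be the one with the largest gap. Let $I^\circ$ be $\bar I$ with the mean of arm $j$ raised to $\mu_1$. Let $I^a$ be $\bar I$ with the means of arms $j$ and $i_a$ exchanged. Then $I^a$ and $I^\circ$ differ only in arms $j$ and $i_a$, and
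\[
d(I^a,I^\circ)=\E_{\bar I}[N_{i_a}]\frac{\Delta_{i_a}^2}{2\cdot2^v}+\E_{\bar I}[N_j]\frac{(\Delta_j-\Delta_{i_a})^2}{2\cdot2^v}\le\frac{x\bar h_{i_a}}{2\bar\rho_{i_a}}+\frac{x\bar h_j}{2\bar\rho_j}\le2x\,.
\]
Also $\E_{I^a}[N_j]=\E_{\bar I}[N_{i_a}]\le x\,h_j(I^a)$. So the claim follows from Lemma~\ref{lem:count}.

We now build a code $\bar q_v$. List the hardness scales $k\ge1$ that contain a suboptimal arm of variance scale $v$, in increasing order of the smallest $x_i$ among these arms. Give mass $1/(2m(m+1))$ to the $m$-th scale in the list. Add mass $1/4$ to scale $0$ and mass $1/4$ to scale $\bar k_1$. By the claim, every arm $i$ of variance scale $v$ has $\log(1/\bar q_v(\bar k_i))\lesssim1+x_i$.

Finally, let $q_v(k)=(\bar q_v(k)+\bar q_v(k-1))/2$, where $\bar q_v(-1)=0$. By \eqref{eq:gibbs} and \eqref{eq:basic},
\[
H\,\Ent\le\sum_ih_i\log\frac1{q_{v_i}(k_i)}\lesssim\sum_i\bar h_i(1+x_i)\le H+\bar L\lesssim\bar L\,.
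\]
Together with \eqref{eq:basic}, this proves the lower bound. \qed

\section{Proof of Theorem~\ref{thm:single}}
\label{app:single}

We take $p_*(k)=p_g(k)=1/((k+1)(k+2))$. Then $\log(1/p_g(k_i))\lesssim\lambda(h_i)$.

For \eqref{eq:single1}, we apply Theorem~\ref{thm:general} with one group and the optimal code in \eqref{eq:gibbs}. The last two terms of the bound are $O(D\lambda(D))$.

For \eqref{eq:single2}, we group the arms by the labels of Appendix~\ref{app:labels}. The codes \eqref{eq:smooth} now appear only in the analysis. By \eqref{eq:noisy} and Theorem~\ref{thm:instance}, the first three terms in Theorem~\ref{thm:general} have expectation $O(L(I,\delta))$. The fifth term is at most the fourth. For known variances, the fourth is $O(\sum_vD_v\lambda(D_v))$.

For unknown variances, let $n_{v,k}$ be the number of arms with $(v_i,k_i)=(v,k)$, and let $M_{v,k}$ be the number of distinct labels among them. We consider only pairs with $n_{v,k}\ge1$. The fourth term is $O(\sum_{v,k}2^k\lambda(D_v)M_{v,k})$. We have $M_{v,k}\le1+2\max_i|\hat v_i-v|$, with the maximum over these arms. So $\E[M_{v,k}]\lesssim1+\log n_{v,k}$ by \eqref{eq:labels} and a union bound. The inequality $\log(n/x)\le n/x-1$ gives $x(1+\log n)\le n+x\log x$. With $x=\lambda(D_v)$, the expected fourth term is at most a constant times
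\[
\sum_{v,k}2^k\big(n_{v,k}+\lambda(D_v)\log\lambda(D_v)\big)\le H+2\sum_vD_v\lambda(D_v)\log\lambda(D_v)\,.
\]

To get both bounds at once, we run the two algorithms with error $\delta/2$ each, alternate their pulls, and output the first answer. \qed

\section{Proof of Theorem~\ref{thm:price}}
\label{app:price}

\paragraph{Upper bound.} We bound $H\,\Ent_0$ using \eqref{eq:gibbs}. Take the code that gives mass $1/2$ to scale $0$, and adds mass $1/(2(d+1)(d+2))$ to scale $k_{\max}-d$ for each $0\le d\le k_{\max}$. The arms contribute as follows.
\begin{itemize}
\item An arm with $k_i=0$ contributes $O(h_i)$.
\item An arm with $k_i\ge1$ and $h_i\ge D/K^2$ contributes $O(h_i\lambda(K))$, and it has $h_i\le2\gamma_i$.
\item Any other arm contributes $O(h_i\sqrt{D/h_i})=O(D/K)$.
\end{itemize}
Hence $H\,\Ent_0\lesssim H+\Gamma\lambda(K)$. By \eqref{eq:single1} and Theorem~\ref{thm:instance},
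\[
\E[\tau]\lesssim\Big(1+\frac{\lambda(K)}{\log(1/\delta)}\Big)L(I,\delta)+D\lambda(D)\,.
\]

\paragraph{Lower bound.} Let $m=\lceil\frac12\log_2K\rceil$. For $k_2,\dots,k_K\in\{1,\dots,m\}$, consider the instance in which arm $1$ is $\cN(0,2^{-m})$ and arm $i\ge2$ is
\[
\cN\Big(-\sqrt{2^i/(2^{k_i}-1)},\ 2^i\Big)\,.
\]
Then $h_i=2^{k_i}$ for $i\ge2$, and $h_1\le2$. So $\Gamma\asymp H$ and $D^2\le4K\le4H$. The variance scales are distinct, and thus $\Ent=0$. By Theorem~\ref{thm:instance}, all these instances satisfy
\[
L(I,\delta)+D\lambda(D)\lesssim H\log(1/\delta)\,.
\]

Fix a $\delta$-correct algorithm. By \eqref{eq:basic}, it has $\E[\tau]\gtrsim H\log(1/\delta)$ on each of these instances. It remains to find one on which $\E[\tau]\gtrsim H\lambda(K)$. Let $x=\log(m/2)/C$, where $C$ is the constant in Lemma~\ref{lem:count}. If $x<1$, then $K$ is bounded by a universal constant and there is nothing to prove. So let $x\ge1$, in which case $x\asymp\lambda(K)$.

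Draw $k_2,\dots,k_K$ independently with $\Prob(k_i=k)=2^{-k}/Z$, where $Z=\sum_{k=1}^m2^{-k}$. Fix $j\ge2$ and condition on all $k_i$ with $i\ne j$. Let $I^\circ$ be the resulting bandit in which arm $j$ has mean $0$. For any value of $k_j$ such that $\E[N_j]\le x2^{k_j}$, the instance $I$ has $d(I,I^\circ)\le x$. By Lemma~\ref{lem:count}, there are at most $e^{Cx}=m/2$ such values. So the average of $\E[N_j]$ over $k_j$ is at least $xm/(2Z)$, while the average of $h_j$ is $m/Z$.

We sum over $j$ and use $\sum_{j\ge2}h_j\ge H/2$. This shows that the average of $\E[\tau]$ over the random instance is at least $x/4$ times the average of $H$. Hence some instance has $\E[\tau]\ge xH/4\gtrsim H\lambda(K)$. \qed

\end{document}
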